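# Self-Decoding Oscillator Memory: Exponential Capacity with Linear Error Correction in Sparse Kuramoto Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuramoto networks on honeycomb graphs store exponentially many patterns and tolerate a small error at every oscillator, but they lose a memory when a bounded number of oscillators is reset. We ask whether identical, attractively coupled oscillators can combine exponential capacity with recall from partial cues. We prove that they can. There are unweighted graphs of bounded degree on $n$ nodes with $2^{\Omega(n)}$ phase-cohesive memories, each recalled from almost every initial condition within Euclidean distance $\Omega(\sqrt n)$. This allows a constant fraction of the oscillators to be corrupted. A second family, designed for a given $\delta$, recalls $\exp(\Omega(\delta^2n/\log(1/\delta)))$ memories with high probability under any i.i.d. phase noise $\xi$ with a symmetric unimodal density and $\mathbb E\cos\xi\ge\delta$. For this class of noises, the exponent is optimal up to a factor $O(\log(1/\delta))$. These are existence results: the constants are very small, and the memories are selected by a counting argument.

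## I. Introduction

An associative memory should restore a pattern even when part of it is missing or wrong [3]. Doing so for exponentially many patterns amounts to building an error-correcting code that is its own decoder. For binary neurons, Hillar and Tran [4] stored $\exp(\Theta(\sqrt n))$ robust patterns. Chaudhuri and Fiete [5] used expander codes [6] to store $\exp(\Theta(n))$ patterns while correcting linearly many errors. Their network uses threshold units, biases, and strong inhibition.

Oscillator memories usually gain robustness by enriching the model, for instance with second harmonics [7] or many-body couplings [8]. Liu and Li [9] obtain exponential capacity and a coordinatewise restoring property under a constant fraction of phase flips, using an all-to-all energy with one term per memory.

The work closest to ours is that of Ogranovich et al. [1], [2], who keep the plain Kuramoto model. They show that a honeycomb, a chain of $m$ cycles of length $n_c$, has $(2\lceil n_c/4\rceil-1)^m$ stable configurations. Each attracts a sup-norm ball whose radius does not depend on $m$. However, resetting the $n_c-1$ unshared oscillators of an end cycle turns one memory into another. For fixed $n_c$, the number of correctable gross errors is therefore bounded.

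In this paper we ask whether this limitation belongs to the honeycomb or to the model. There are reasons to suspect the model. It has no inhibition, no external reference phase, and no bistable units. Moreover, expansion, the usual source of error correction, forces global synchronization when it is strong enough [10]. We show nevertheless that a change of graph suffices.

We make two main contributions. First, we construct unweighted Kuramoto networks of bounded degree with exponential capacity that correct a linear number of errors, outside a null set of cues that cannot be avoided. To our knowledge, this was not known for any choice of positive weights. Second, we obtain recall under arbitrarily strong symmetric unimodal noise, at a rate within a logarithmic factor of the information-theoretic limit.

Several tools come from earlier work. We correct errors by peeling, as in [6], and use spin states with a uniform stability margin, as studied in [11]. Replacing weights by cliques is due to Canale [12]. We also use a Hessian test from [13], the synchronization of twin nodes (see [14]), and the fact that oscillators driven by a common field follow a common flow [15].

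Section II fixes notation, Section III states the results, and Section IV describes the networks. Section V lists open questions, and the Appendix contains the main proofs.

## II. Preliminaries

### A. Kuramoto Oscillator Networks

Let $A=[a_{ij}]$ be symmetric and nonnegative, with zero diagonal. We study

$$\dot\theta_i=\sum_{j=1}^n a_{ij}\sin(\theta_j-\theta_i),\qquad i=1,\dots,n. \tag{1}$$

The network is *unweighted* if $a_{ij}\in\{0,1\}$. We identify $\theta$ with $z=(e^{\mathrm i\theta_j})_j$. Then (1) is the gradient flow of $U(z)=-\frac12z^{\mathsf H}Az$, whose Hessian is the quadratic form

$$v\mapsto\sum_{i<j}a_{ij}\cos(\theta_i-\theta_j)(v_i-v_j)^2. \tag{2}$$

An equilibrium is *phase-cohesive* if adjacent phases differ by less than $\pi/2$. On a connected graph it is then exponentially stable up to rotation. An equilibrium at which (2) is positive semidefinite is a *second-order point*.

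Every trajectory converges to an equilibrium, because $U$ is analytic [16, Thm. 2.2]. The initial conditions attracted to linearly unstable equilibria form a null set, by [17, Thm. 2] applied to the time-one map. Thus:

**(F)** *Almost every trajectory of (1) converges to a second-order point.*

### B. Cues and Recall

A memory $z^*$ is *recalled* from a cue $z(0)$ if $z(t)$ converges to a rotation of $z^*$. Memories are counted up to rotation. With $\|\cdot\|$ the Euclidean norm, we measure corruption by

$$d(z,z^*)=\min_{|\lambda|=1}\|z-\lambda z^*\|.$$

A probability density $f$ on $[-\pi,\pi]$ is *symmetric unimodal* if it is even and nonincreasing on $[0,\pi]$. Its *coherence* is $\int f(\xi)\cos\xi\,d\xi$.

## III. Main Results

### A. Exponential Capacity with Linear Error Correction

**Theorem III.1 (Self-decoding Kuramoto networks).** *There are constants $c\in(0,1)$ and $n_0,\Delta_0\in\mathbb N$ with the following property. For every sufficiently large multiple $n$ of $n_0$, some connected unweighted graph with $n$ nodes and degrees at most $\Delta_0$ has at least $2^{cn}$ equilibria $z^*$ such that:*

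1. *$z^*$ is phase-cohesive;*
2. *on the ball $d(z,z^*)^2\le cn$, we have $U(z)-U(z^*)\ge c\,d(z,z^*)^2$, and the only second-order points are the rotations of $z^*$;*
3. *$z^*$ is recalled from almost every cue in this ball.*

The proof is given in Appendices A–D. The ball contains every cue in which $cn/8$ oscillators have arbitrary phases and each other oscillator is off by at most $\sqrt{c/2}$ radians. Any oscillators may be corrupted, and none is clamped or driven externally.

The exceptional null set cannot be removed, even for one error. This is an instance of a familiar topological obstruction [18].

**Proposition III.2 (Exceptional cues always exist).** *Let $n\ge2$ and let $z^*$ be exponentially stable up to rotation. For every $i$, recall fails from some cue that differs from $z^*$ only at oscillator $i$.*

*Proof.* These cues form a loop along which $\theta_i-\theta_j$ winds once, for any fixed $j\ne i$. If all of them were recalled, compactness would give a time at which the whole loop is close to the rotations of $z^*$. There $\theta_i-\theta_j$ does not wind. This is impossible, since the flow is a homotopy. ∎

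### B. Recall under Strong Noise

**Theorem III.3 (Recall from weak cues).** *There is an absolute constant $c_1>0$ such that, for every $\delta\in(0,1/2]$, the following hold.*

1. *For infinitely many $n$, some connected unweighted graph on $n$ nodes, with degrees bounded in terms of $\delta$, has at least*
$$\exp\left(\frac{c_1\delta^2n}{\log(1/\delta)}\right)$$
*phase-cohesive equilibria $\theta^*$ with the following property. Let the $\xi_j$ be i.i.d. with any symmetric unimodal density of coherence at least $\delta$. Then $\theta^*$ is recalled from $\theta^*+\xi$ with probability at least $1-e^{-c_2n}$, where $c_2>0$ depends only on $\delta$.*
2. *For one such density, no decoder can identify each of more than $4e^{4\delta^2n}$ configurations with probability at least $1/2$.*

The proof is given in Appendix E. Part 1 covers uniform noise on $[-\rho,\rho]$ for every $\rho<\pi$, whereas at $\rho=\pi$ the cue carries no information. For comparison, the honeycomb simulations in [1] tolerate random perturbations of about 0.40 to 0.95 radians. Part 1 also covers cues in which a random 99% of the phases are replaced by uniform ones and the others carry a small jitter.

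## IV. Network Construction

The network of Theorem III.1 emulates a ferromagnetic spin system. Each spin is a small cell of oscillators, and the reference phases that the cells need are generated inside the network.

### A. A Ferromagnetic Code

**Lemma IV.1 (Many states with a margin).** *There are constants $\Delta,\nu_0\in\mathbb N$ and $\alpha>0$ with the following property. For every large multiple $\nu$ of $\nu_0$, there are a graph $B$ with $\nu$ nodes and degrees at most $\Delta$, integers $|b_i|\le\Delta+10$, and a set $\Sigma\subset\{\pm1\}^\nu$ of size at least $2^{\alpha\nu}$, such that:*

1. *every set $S$ of at most $\alpha\nu$ nodes spans at most $2|S|$ edges;*
2. *$\sigma_i\big(b_i+\sum_{j\sim i}\sigma_j\big)\ge10$ for all $\sigma\in\Sigma$ and all $i$.*

By part 1, every small nonempty set of wrong spins contains one with at most four wrong neighbors. By part 2, that spin still feels a field of the correct sign.

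### B. Cells

Let $s$ be a large integer, and set

$$L=2\Delta+10,\qquad T=s^3,\qquad q=2s^5,\qquad \omega=2\pi/q,\qquad \tau=T\omega=\pi/s^2.$$

Choose a rational $w$ with $|w/\tau-1|\le T^{-2}$, and let $b_i^\pm=(L-\deg_B i\pm b_i)/2\ge0$.

**Definition 1 (Pinned network).** Each node $i$ of $B$ has a *cell*, consisting of a *bit* $\theta_i$ and *relays* $\rho_{ik}$ for integers $|k|\le T$. It also has $q$ *terminals*, held at the multiples of $\omega$. The edges are as follows.

1. Bits adjacent in $B$ are joined with weight 1.
2. Bit $i$ is joined to its terminals at $0$, $\tau$, $-\tau$ with weights $2T-L$, $b_i^+$, $b_i^-$, respectively.
3. Relay $\rho_{ik}$ is joined to bit $i$ and to the terminal at $\pi+k\omega$, each with weight $w$.

Relay $k$ pushes the bit away from $k\omega$. On $[-\tau,\tau]$ these pushes almost cancel the pull toward $0$. The bit therefore slides nearly freely between two stiff walls near $\pm\tau$, and its neighbors decide where it rests.

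### C. Clock and Unit Weights

We next replace the terminals by free oscillators. The *clock* has nodes $(i,a)$, with $i\in B$ and $a\in\mathbb Z_q$, and rests at the phases $a\omega$. Node $(i,a)$ is joined to $(i,a\pm1)$, and each layer of constant $a$ carries a heavily weighted expander.

We attach $2q$ rotated and reflected copies of the pinned network, so that at every memory their torques on the clock cancel exactly. Finally, we replace each node by a clique of fixed size to remove the weights. Appendices C and D give the details.

## V. Conclusion

Sparse networks of identical Kuramoto oscillators with equal attractive couplings can have a positive storage rate and correct a positive fraction of errors. The honeycomb keeps important advantages: good constants, explicit encoding, and a complete list of stable states. Our constants are far from practical, we give no efficient encoder, and we do not classify the stable states outside the guaranteed balls. It remains open whether these features can be combined, and whether the logarithm in Theorem III.3 can be removed.

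## Appendix

The positive constants $C,\varepsilon,\mu$ may change between statements. In the construction they never depend on the network size or on the memory.

### A. Proof of Lemma IV.1

Let $J\ge40$ be an integer, let $h$ be odd, and set $\Delta=Jh$. Take the incidence graph between the points and the axis-parallel lines of $\{1,\dots,h\}^\Delta$, and let $\nu_0$ be its number of nodes. Form $B$ by replacing each node by $N$ copies and each edge by an independent uniform perfect matching. Then $B$ has no 4-cycle. It has $p$ points of degree $\Delta$ and $Jp$ lines of degree $h$, where $(J+1)p=\nu=\nu_0N$.

Let $j\le N/(20\nu_0)$. Any $2j$ prescribed edges are all present with probability at most $(2/N)^{2j}$. The probability that some $j$ nodes span at least $2j$ edges is therefore at most

$$\Big(\frac{e\nu}{j}\Big)^j\Big(\frac{ej}{4}\Big)^{2j}\Big(\frac2N\Big)^{2j}=\Big(\frac{e^3\nu_0j}{4N}\Big)^j<3^{-j}.$$

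These bounds sum to less than one. Fix a graph $B$ avoiding all these events. It satisfies part 1 whenever $\alpha\le1/(20\nu_0^2)$.

Give the points independent uniform signs, and give each line the majority sign of its points. Call a node $i$ *weak* if $\sigma_i\sum_{j\sim i}\sigma_j<10$. A line is weak with probability $O(h^{-1/2})$.

For a point $i$, the $\Delta$ products $\sigma_i\sigma_j$ with $j\sim i$ are independent, since there is no 4-cycle. Each has mean $2^{1-h}\binom{h-1}{(h-1)/2}\ge1/(2\sqrt h)$. Their sum has mean at least $J\sqrt h/2\ge20$ and variance at most $Jh$. By Chebyshev's inequality, $i$ is weak with probability at most $16/J$.

By Markov's inequality, at least $2^p/3$ sign choices have at most $48p/J$ weak points and at most $O(Jp/\sqrt h)$ weak lines. Choose $J$ large and then $h$ large. The entropy bound for binomial sums then leaves at most $2^{p/2}$ possibilities for the weak set together with its signs.

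Hence at least $2^{p/2}/3$ of these choices have the same signed weak set. Let $\Sigma$ consist of them. Put $b_i=(\Delta+10)\sigma_i$ on the common weak set and $b_i=0$ elsewhere. Part 2 follows, and $|\Sigma|\ge2^{\alpha\nu}$ for small $\alpha$. ∎

### B. Robustness of the Pinned Network

For any network with weighted degrees at most $W$, put $g_j(z)=\bar z_j(Az)_j$. Its imaginary part is $-\partial_jU$ and its real part is $\partial_j^2U$. Define the *defect*

$$\mathsf D_j(z)=\operatorname{dist}\big(g_j(z),[0,\infty)\big).$$

The defect vanishes at second-order points, including phase-cohesive equilibria. We use three elementary facts.

- **(P1)** The maps $g$ and $\mathsf D$ are $2W$-Lipschitz, and $\|\nabla U\|\le\|\mathsf D\|$.
- **(P2)** Moving oscillator $j$ alone can lower $U$ by $|g_j|-\operatorname{Re}g_j\ge\mathsf D_j^2/(2W)$.
- **(P3)** Suppose $\mathsf D(z^*)=0$, and set $\Lambda=\operatorname{diag}g(z^*)$ and $Q(u)=\frac12u^{\mathsf H}(\Lambda-A)u$. Then $(\Lambda-A)z^*=0$ and $\|\Lambda-A\|\le2W$. Consequently,
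$$U(z)-U(z^*)=Q(z-z^*),\qquad Q(u+v)\ge Q(u)-2W\|u\|\|v\|-W\|v\|^2.$$

Now fix $\sigma\in\Sigma$ and consider the pinned network. Let $\bar\tau=(1+s^{-1/2})\tau$ and $r=\omega/8$. In the real phase coordinates of a cell, define the line segments

$$\Gamma^\pm=\big\{\pm\theta\in[\tau+\omega,\bar\tau],\quad \rho_k=(\theta+k\omega\pm\pi)/2\ \text{ for all }k\big\}.$$

Let $\Omega^\pm$ be their closed $r$-neighborhoods in the sup norm. These sets are convex. Call cell $i$ *correct* if it lies in $\Omega^{\sigma_i}$.

**Lemma A.1 (Response of a cell).** *For large $s$ there is $\eta>0$ with the following property. If all defects in cell $i$ are at most $\eta$, then:*

1. *$|\theta_i|\le\bar\tau+r$;*
2. *cell $i$ is correct, provided that all neighboring bits satisfy $|\theta_j|\le\bar\tau+r$ and all but at most four satisfy $\sigma_j\theta_j\ge\tau$.*

*If the defects are zero, the cell in part 2 lies on $\Gamma^{\sigma_i}$.*

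*Proof.* Suppose first that the defects are zero. The field $(Az)_i$ on the bit equals $2T-L$ plus terms of total modulus at most $(2T+1)w+L$. The ratio of the latter to the former is $\tau(1+O(1/s))$. The bit points along its field, so $|\theta_i|\le\bar\tau$.

For part 2, assume $\sigma_i=1$, the other case being symmetric. If $\theta_i\ne k\omega$, relay $k$ sits at $(\theta_i+k\omega+\epsilon_k\pi)/2$, where $\epsilon_k=\operatorname{sgn}(\theta_i-k\omega)$. Its torque on the bit is

$$w\,\epsilon_k\cos\big((\theta_i-k\omega)/2\big).$$

If $\theta_i=k\omega$, the torque has the same form for some $\epsilon_k\in[-1,1]$.

Put $x=\theta_i/\tau$ and divide the torque balance at the bit by $\tau$. Since $T\tau^2\to0$ as $s\to\infty$,

$$2Tx-\sum_k\epsilon_k=b_i+\sum_{j\sim i}\frac{\theta_j}{\tau}+o(1)\ge10-4\cdot2-o(1).$$

Counting the thresholds $k\omega$ on each side of $\theta_i$ shows that the left side is at most 1 whenever $x\le1$. Thus $x>1$ and all $\epsilon_k=1$. It follows that $2T(x-1)\ge3-o(1)$, so $\theta_i\ge\tau+\omega$. The cell lies on $\Gamma^+$.

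Now fix $s$. The defects in a cell depend continuously on that cell and the neighboring bits, and there are finitely many local choices of weights and signs. The hypotheses on the neighbors are closed conditions, and at zero defect the conclusions hold with margin $r$. Compactness gives $\eta$. ∎

Let $x$ now denote the complex vector of all bits and relays. Write $E(x)$ for the energy and $\mathsf D(x)$ for their defects, with the terminals held fixed.

**Lemma A.2 (Pinned memories).** *The pinned network has a phase-cohesive equilibrium $x^*$, with all cells correct, such that $\|x-x^*\|^2\le\varepsilon\nu$ implies*

$$E(x)-E(x^*)\ge\mu\|x-x^*\|^2,\qquad\|\mathsf D(x)\|\ge\mu\|x-x^*\|.$$

*Proof.* On the convex set $\Omega=\prod_i\Omega^{\sigma_i}$, adjacent phases differ by at most $\pi/2-\omega/4$. Every bit and relay has an edge of weight at least $w$ to a terminal. By (2), $E$ is strongly convex on $\Omega$, with modulus at least $w\sin(\omega/4)$.

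To *relax* a cell is to minimize $E$ over all its states with the other cells fixed. This makes its defects zero. Let $x^*$ minimize $E$ on $\Omega$. By Lemma A.1, relaxing a cell of $x^*$ keeps the configuration in $\Omega$, so it cannot lower $E$. Every cell of $x^*$ is therefore already relaxed, and it lies on $\Gamma^{\sigma_i}$. In particular, $x^*$ is an equilibrium.

Let $S$ be the set of incorrect cells of $x$. Each contains an oscillator more than $r$ radians from its phase in $x^*$. Hence $|S|\le\alpha\nu$ if $\varepsilon$ is small.

*Energy bound.* First relax, one at a time, the cells with $|\theta_i|>\bar\tau+r$. Then, while incorrect cells remain, relax one that has at most four incorrect neighbors. Such a cell exists by Lemma IV.1, and it becomes correct by Lemma A.1.

At every step of either kind, Lemma A.1 shows that the cell had a defect above $\eta$. By (P2), the step lowers $E$ by at least $\eta^2/(2W)$. We end at some $x'\in\Omega$ that agrees with $x$ outside $S$, and

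$$E(x)-E(x')\ge\frac{\eta^2|S|}{2W}\ge\frac{\|x-x'\|^2}{C}.$$

Strong convexity gives $E(x')-E(x^*)\ge\|x'-x^*\|^2/C$. Adding the two bounds proves the first inequality.

*Defect bound.* Call a cell *bad* if it or a neighboring cell has a defect above $\eta$. The number $N_b$ of bad cells is at most $(\Delta+1)\|\mathsf D(x)\|^2/\eta^2$. By Lemma A.1, a cell of $S$ that is not bad has at least five neighbors in $S$. Lemma IV.1 gives $5(|S|-N_b)\le4|S|$, that is, $|S|\le5N_b$.

Hence $\|x-x'\|\le C\|\mathsf D(x)\|$. By strong convexity and (P1),

$$\|x'-x^*\|\le C\|\nabla E(x')\|\le C\|\mathsf D(x)\|+C\|x-x'\|.$$

The second inequality follows. ∎

### C. Fibers and the Clock

Call a configuration $z^*$ on $n$ nodes *$(\varepsilon,\mu)$-robust* if $\mathsf D(z^*)=0$ and, whenever $d=d(z,z^*)\le\sqrt{\varepsilon n}$,

$$U(z)-U(z^*)\ge\mu d^2,\qquad\|\mathsf D(z)\|\ge\mu d.$$

Given a network $A$ with weighted degrees at most $W$, replace each node $i$ by a *fiber* $F_i$ of $K$ nodes. Give the new network weights $A_1+A_2$, where both matrices are symmetric and nonnegative, and:

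- under $A_1$, each node of $F_i$ has total weight $a_{ij}$ to $F_j$;
- $A_2$ places on each fiber a graph of constant weighted degree $M$ whose remaining eigenvalues lie in $[-M/8,M/8]$.

Let $y^*$ equal $z_i^*$ on $F_i$. For a configuration $y$, let $m_i$ be its mean on $F_i$. Call $y$ *regular* if, for all $i$,

$$|m_i|\ge\tfrac12,\qquad\sum_{j\in F_i}\operatorname{Re}\big(\bar y_j(A_1y)_j\big)\ge0. \tag{3}$$

**Lemma A.3 (Stiff fibers).** *Let $z^*$ be $(\varepsilon,\mu)$-robust, and let $M$ be large in terms of $W$ and $\mu$. If $d=d(y,y^*)\le\frac12\sqrt{\varepsilon nK}$, then $U(y)-U(y^*)\ge\mu d^2/4$. If $y$ is also regular, then $\|\mathsf D(y)\|\ge\mu d/4$.*

*Proof.* Let $\hat y$ equal $m_i/|m_i|$ on $F_i$, with any unit value if $m_i=0$. This is a nearest configuration that is constant on fibers. Put $v=\|y-\hat y\|$ and $\hat d=d(\hat y,y^*)$. Viewing $m$ as constant on fibers, we have

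$$v\le d,\qquad\hat d\le2d,\qquad d\le\hat d+v,\qquad v^2/2\le\|y-m\|^2\le v^2.$$

The edges of $A_2$ contribute at least $\frac{7M}{16}\|y-m\|^2\ge Mv^2/5$ to the excess energy. By robustness of $z^*$ and (P3), those of $A_1$ contribute at least $\mu\hat d^2-2W\hat dv-Wv^2$. For large $M$, the sum is at least $\frac\mu2(\hat d^2+v^2)\ge\mu d^2/4$.

Now let $y$ be regular, and rotate it so that $\|y-y^*\|=d$. Write $((A_1+A_2)y)_j=\lambda_jy_j+\zeta_j$, with $\lambda_j\ge0$ and $|\zeta_j|=\mathsf D_j(y)$. Let $\Lambda$ be the matrix of (P3) for $A_1$ and $y^*$. For $j\in F_i$,

$$(\lambda_j+W-\Lambda_{jj})y_j-(M|m_i|+W)\hat y_j=\big[A_2(y-m)+(A_1-\Lambda)(y-y^*)+W(y-\hat y)-\zeta\big]_j.$$

For $a,b\ge0$, the triangle inequality gives $|ay_j-b\hat y_j|\ge\frac b2|y_j-\hat y_j|$. The left side therefore has norm at least $Mv/4$. The right side has norm at most $Mv/8+3Wd+\|\mathsf D(y)\|$. Thus

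$$Mv/8\le3Wd+\|\mathsf D(y)\|. \tag{4}$$

Next, average $\bar y_j(A_1y)_j$ over each fiber. The real part of the average is nonnegative by (3). Its imaginary part is the average total torque, because torques within a fiber cancel. Viewed as a vector constant on fibers, these averages therefore lie within $\|\mathsf D(y)\|$ of the nonnegative real vectors.

Replacing $y$ by $\hat y$ changes this vector by at most $2Wv$. Robustness of $z^*$ now gives $\mu\hat d\le\|\mathsf D(y)\|+2Wv$. Together with (4) and $d\le\hat d+v$, this proves the claim for large $M$. ∎

We apply the lemma first to the $q$-cycle with phases $a\omega$. This fixed phase-cohesive equilibrium is robust by (2). Take $K=\nu$, and let $A_1$ join $(i,a)$ to $(i,a\pm1)$.

For all large $\nu$ there is a 400-regular graph on $\nu$ nodes whose nontrivial eigenvalues have modulus at most 50 [19]. On each fiber, let $A_2$ be a large fixed integer multiple of its adjacency matrix. Conditions (3) hold automatically when $d^2/\nu$ is small. Hence the clock state $y^*$ is robust, with constants independent of $\nu$.

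### D. Proof of Theorem III.1

*Step 1: assembly.* Multiply the clock weights by a large integer $P$. For each of the $2q$ maps $\gamma(\phi)=\pm\phi+a\omega$, attach a copy of the pinned network. In this copy, identify the terminal of cell $i$ at phase $\phi$ with the clock node $(i,a')$ for which $a'\omega=\gamma(\phi)$.

For $\sigma\in\Sigma$, let $z^*$ place the clock at $y^*$ and copy $\gamma$ at the image under $\gamma$ of the pinned memory. The bits and relays are then in equilibrium. At a clock node of phase $\phi$, the copies $\gamma$ and $2\phi-\gamma$ exert opposite torques. Thus $z^*$ is a phase-cohesive equilibrium, both of the whole network and of the subnetwork of non-clock edges.

The phases of the bits relative to the clock determine $\sigma$. Different $\sigma$ therefore give inequivalent memories.

*Step 2: robustness.* Write $z=(y,x)$ and $z^*=(y^*,x^*)$, where $x$ now collects all the copies. Rotate $z$ so that $p=\|y-y^*\|$ equals $d(y,y^*)$, and put $u=\|x-x^*\|$. The clock contains a fixed fraction of the nodes, so

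$$d(z,z^*)\le p+u\le C\,d(z,z^*).$$

If $d(z,z^*)^2/\nu$ is small, the clock estimates and Lemma A.2 therefore apply. The constants below do not depend on $P$.

Applying (P3) to the non-clock edges gives

$$U(z)-U(z^*)\ge P\mu p^2+\mu u^2-Cp(p+u). \tag{5}$$

Applying (P1) at the bits and relays gives

$$\|\mathsf D(z)\|\ge\mu u-Cp. \tag{6}$$

At a clock node, split $g_j=Pg_j^{\rm c}(y)+g_j^{\rm o}(z)$ into the contributions of clock edges and other edges. The vector $g^{\rm o}(z)$ is within $C(p+u)$ of $g^{\rm o}(z^*)$, whose entries lie in $[0,C]$.

Adding such an entry to $Pg_j^{\rm c}(y)$ changes the distance to $[0,\infty)$ by at most $C$, and only if $\operatorname{Re}g_j^{\rm c}(y)<0$. Since $g_j^{\rm c}(y^*)\ge1$, (P1) shows that this happens at no more than $Cp^2$ nodes. Hence

$$\|\mathsf D(z)\|\ge P\mu p-C(p+u). \tag{7}$$

For a large fixed $P$, inequalities (5)–(7) show that $z^*$ is robust, uniformly in $\nu$ and $\sigma$.

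*Step 3: unit weights.* The weights belong to a fixed finite set of rationals. Scale them to integers, and let $W$ bound the weighted degrees. Apply Lemma A.3 with cliques of a large fixed size $K\ge4W$ as fibers, so that $M=K-1$. Join $F_i$ and $F_j$ by a simple $a_{ij}$-regular bipartite graph.

The resulting graph is connected and unweighted, with degrees at most $2K$. Its size $n$ is a fixed multiple of $\nu$. The lifted memories are phase-cohesive, and there are at least $2^{\alpha\nu}$ of them. This proves part 1 and the count.

Every second-order point of this graph is regular. Indeed, testing (2) with the indicator of $F_i$ gives the second condition in (3). Testing with $\cos\theta$ and $\sin\theta$ restricted to $F_i$, and adding as in [13], gives

$$0\le\sum_{j,l\in F_i}\big(\cos(\theta_j-\theta_l)-\cos^2(\theta_j-\theta_l)\big)+KW\le K^2\big(|m_i|^2-\tfrac12\big)+KW.$$

Thus $|m_i|\ge1/2$. Lemma A.3 now proves part 2, with some constant $c_0\in(0,1)$ in place of $c$.

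*Step 4: recall.* By (P3), a cue with $d^2\le cn$ has excess energy at most $2Kcn$. If $c<c_0^2/(2K)$, its trajectory cannot reach the sphere $d^2=c_0n$, where the excess energy is at least $c_0^2n$. By (F) and part 2, almost every such trajectory converges to a rotation of the memory. ∎

### E. Proof of Theorem III.3

For part 2, take $f(\xi)=(1+2\delta\cos\xi)/(2\pi)$, which has coherence $\delta$. Its relative entropy from the uniform density is at most its $\chi^2$-divergence, which equals $2\delta^2$. If $N$ configurations can each be identified with probability at least $1/2$, Fano's inequality gives $\frac12\log N\le2\delta^2n+\log2$.

For part 1, take a graph $G$ from Theorem III.1, with $\bar n$ nodes, degrees at most $W$, and energy $U$. Set

$$K=\lceil K_0\delta^{-2}\log(1/\delta)\rceil,\qquad k=\lceil\sqrt{K\log K}\rceil,\qquad\kappa=k/K.$$

As $K_0\to\infty$, the quantities $\kappa/\delta$, $\kappa\log K$ and $K/k^2$ tend to zero, uniformly in $\delta$. We will choose a small $\eta>0$ and then a large $K_0$, both depending only on $c$ and $W$.

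Replace each node of $G$ by a clique consisting of $K$ *inner* oscillators and $k$ *ports*. Join every port of a clique to every port of each adjacent clique. A memory $z^*$ of $G$ lifts to a phase-cohesive equilibrium $y^*$. The new graph has $n=(K+k)\bar n$ nodes, so it has the required number of memories.

*Step 1: a trapping set.* Let $m_i$ be the mean of the ports of clique $i$. Let $\mathcal E_i$ be the sum of $1-\cos(\theta_a-\theta_b)$ over the edges of that clique. The excess energy of the new network is

$$V=k^2\big(U(m)-U(z^*)\big)+\sum_i\mathcal E_i,\qquad\text{where}\quad\mathcal E_i\ge\tfrac{Kk}{2}(1-|m_i|^2). \tag{8}$$

Here $U$ is extended by its formula to $|m_i|\le1$, where it is $W$-Lipschitz in $\ell^1$.

Suppose $d(m,z^*)^2\le c\bar n/4$, and let $\hat m$ be a nearest vector with entries of modulus one. Then $d(\hat m,z^*)^2\le c\bar n$. For small $\kappa$, (8) and Theorem III.1 give

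$$V\ge k^2\big(c\,d(\hat m,z^*)^2+\|m-\hat m\|^2\big)\ge\tfrac c2k^2d(m,z^*)^2.$$

Hence the set

$$\mathcal T=\{d(m,z^*)^2<c\bar n/4,\quad V<c^2k^2\bar n/8\}$$

is forward invariant and contains the limits of its trajectories.

Consider a second-order point in $\mathcal T$. Each oscillator has zero defect, so the sum over its closed neighborhood is a positive multiple of its own state. In each clique the inner oscillators therefore coincide, and so do the ports. Torque balance makes these two classes equal or antipodal. Testing (2) with the indicator of the inner class excludes the antipodal case.

Thus $m$ is a second-order point of $G$, and so a rotation of $z^*$. The cue has a density, so by (F) it suffices to show that the trajectory enters $\mathcal T$ with the stated probability.

*Step 2: good cliques.* Fix a clique, measure its phases $\xi_a$ relative to the memory, and measure time in units of $1/K$. Let $Z_j=K^{-1}\sum_{\rm inner}e^{\mathrm ij\xi_a}$. All inner oscillators solve the same scalar equation

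$$\dot\xi=\operatorname{Im}\big(H(t)e^{-\mathrm i\xi}\big),\qquad|H-Z_1|\le\kappa. \tag{9}$$

All ports solve it with a common field $H'$ satisfying $|H'-H|\le W\kappa$. These bounds hold whatever the other cliques do.

Call the clique *good* if both of the following hold:

- the empirical distribution function of its inner noises is uniformly within $\kappa$ of the true one;
- no two of its noises outside $[-1,1]$ are within $K^{-5}$ on the circle.

The first condition fails with probability at most $2e^{-2K\kappa^2}\le2K^{-2}$ [20]. The second fails with probability at most $K^{-2}$, since the noise density is at most $1/2$ outside $[-1,1]$. In Steps 3–5 the clique is good.

*Step 3: amplification.* Consider the reference flow $\dot\phi=-R(t)\sin\phi$, where $\phi(0)$ has the noise law and $R(t)=\mathbb E\cos\phi(t)$. It multiplies $\tan(\phi/2)$ by $\exp(-\int_0^tR)$. The derivative of its inverse map is even and nonincreasing on $[0,\pi]$, so the law stays symmetric unimodal.

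Such a law is a mixture of uniform laws on intervals $[-\rho,\rho]$. Since $|\sin2\rho|\le2\sin\rho$, we get $|\mathbb E\cos2\phi|\le R$. Hence

$$\dot R=R\,\mathbb E\sin^2\phi\ge R(1-R)/2,\qquad R\ge\delta.$$

Let $\beta=\eta^3$, and let $t_1\ge0$ be the first time at which $R\ge1-\beta$. Before $t_1$ we have $\dot R\ge\beta R/2$, so

$$\int_0^{t_1}R\,dt\le\frac2\beta,\qquad\int_0^{t_1}\frac{dt}{R}\le\frac2{\beta\delta}.$$

Let $\phi_a$ follow the reference flow from $\xi_a(0)$, for each inner $a$. By goodness and integration by parts, the first two empirical harmonics of the $\phi_a$ are always within $4\pi\kappa$ of their expectations. Let $v$ be the root mean square of $\xi_a-\phi_a$.

The map $\xi\mapsto\big(K^{-1}\sum_b\sin(\xi_b-\xi_a)\big)_a$ has Jacobian

$$K^{-1}[\cos(\xi_a-\xi_b)]_{a,b}-\operatorname{diag}\big(\operatorname{Re}(Z_1e^{-\mathrm i\xi_a})\big).$$

Its largest eigenvalue is at most $(1+|Z_2|)/2+|Z_1|$. While $v\le R$, this is at most $\frac12+5R$ on the segment between $\phi$ and $\xi$. Therefore, for almost every such time,

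$$\dot v\le(\tfrac12+5R)v+14\kappa,\qquad\frac{d}{dt}\frac vR\le6R\,\frac vR+\frac{14\kappa}R.$$

Gronwall's inequality gives $v/R\le28e^{12/\beta}\kappa/(\beta\delta)$, which is at most $\beta$ for large $K_0$. The condition $v\le R$ therefore persists on $[0,t_1]$. On this interval, $H$ and $H'$ are within $2\beta R$ of $R$. Moreover, $\operatorname{Re}Z_1(t_1)\ge1-3\eta^3$.

*Step 4: the direction stays fixed.* At time $t_1$, represent the inner phases in $(-\pi,\pi]$. All but a fraction $7\eta$ of them lie in $[-\eta,\eta]$. Let $\xi_\pm$ solve (9) from $\pm\eta$ at time $t_1$. The scalar flow preserves order and commutes with translation by $2\pi$. Those phases therefore remain in $[\xi_-,\xi_+]$, and all other inner phases remain within $2\pi$ of $\xi_+$.

While this interval has length at most $3\eta$, we have $H=e^{\mathrm ix}+O(\eta)$ for every $x$ in it, so (9) contracts it. Its length therefore never exceeds $2\eta$.

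It follows that the average inner phase equals $\xi_++O(\eta)$. This average moves at speed at most $\kappa$, because torques between inner oscillators cancel. Hence $\xi_+=O(\eta)$ up to the time $t_*=t_1+30\log K$, and

$$H,\,H'=1+O(\eta)\quad\text{on }[t_1,t_*].$$

*Step 5: synchronization.* Both fields have argument $O(\eta)$ throughout $[0,t_*]$, so the arc $|\xi|\le3\pi/4$ is forward invariant. On its complement, the $\xi$-derivative of the velocity is nonnegative, and it is at least $1/2$ after $t_1$.

Suppose two oscillators of the same class were still in the complement at time $t_1+12\log K$. Their separation would be at least $K^{-5}K^6$, which is impossible. Thus each class has at most one exception.

All other oscillators enter $[-1,1]$ within a further bounded time and stay there. On this interval the derivative is at most $-1/2$. At time $t_*$ their phases are therefore $O(\eta)$. They differ by at most $2K^{-8}$ within a class, and by at most $2W\kappa+2K^{-8}$ between classes. Including the two possible exceptions, we obtain

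$$|m_i-z_i^*|=O(\eta),\qquad\mathcal E_i=O(K+W^2\kappa k^2)\le\eta k^2.$$

*Step 6: all cliques.* The time $t_*$ is deterministic and common to all cliques. Cliques fail to be good independently, each with probability at most $3K^{-2}$. By the Chernoff bound, more than $\bar n/K$ of them fail with probability at most $(3e/K)^{\bar n/K}\le e^{-\bar n/K}$.

Outside this event, use $\mathcal E_i\le2K^2$ for the cliques that are not good. At time $t_*$,

$$\|m-z^*\|_1=O(\eta\bar n),\qquad\sum_i\mathcal E_i\le(\eta k^2+2K)\bar n.$$

By (8), the state then lies in $\mathcal T$, provided that $\eta$ is small and $K_0$ is large. Since $n\le2K\bar n$, this proves part 1 with $c_2=1/(2K^2)$. ∎
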